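# Exact Generalized Bayesian Likelihood-Free Inference at the Optimal Simulation Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel score posterior is a generalized Bayesian posterior for simulator models. We determine how many simulations are needed to sample from it. First, we construct a bounded, non-negative and unbiased estimate of the unnormalized posterior from $O(n)$ simulations, where $n$ is the number of observations. It applies to every simulator and makes pseudo-marginal MCMC exact. Next, consider a regular model of fixed dimension whose best fit is at Maximum Mean Discrepancy $\rho$ from the data. We prove that one exact posterior draw costs $\Theta(n+\rho^2n^{2-\gamma})$ simulations. Here $\gamma=0$ for a black-box simulator, $\gamma=1/2$ if seeds can be reused but the output may jump with the parameter, and $\gamma=1$ if seeds can be reused and the output is Lipschitz. Our sampler uses no derivatives, and no algorithm with derivatives improves on its order. The three costs are therefore all of order $n$ when the model fits, and are $n^2$, $n^{3/2}$ and $n$ under fixed misspecification. In both of these regimes the lower bounds also hold for approximate samplers.

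## 1 Introduction

We study inference for a model $P_\theta$ that can be simulated but whose likelihood cannot be evaluated. Pacchiardi, Khoo and Dutta (2024) approach this Likelihood-Free Inference (LFI) problem through generalized Bayesian inference (Bissiri et al., 2016). Given observations $\mathbf y_n=(y_1,\dots,y_n)$, a prior $\pi$, a learning rate $w$ and a Scoring Rule (SR) $S$, their *SR posterior* is

$$\pi_S(\theta|\mathbf y_n)\propto\pi(\theta)\exp\Big\{-w\sum_{i=1}^nS(P_\theta,y_i)\Big\}.\tag{1}$$

Our subject is the kernel score

$$S_k(P,y)=\mathbb E\,k(X,X')-2\,\mathbb E\,k(X,y),\qquad X,X'\sim P\text{ independent}.$$

With this score, (1) is the MMD-Bayes posterior of Chérief-Abdellatif and Alquier (2020). The energy score is a special case. For bounded kernels the posterior is robust to outliers, which is a main reason to use it.

The difficulty is computational. Simulations give an unbiased estimate of the score, but its exponential is biased. Pacchiardi et al. regard exact sampling as impossible and compare two approximations: Pseudo-Marginal (PM) MCMC, and Stochastic-Gradient (SG) MCMC, which differentiates the simulator. The second performs better in their experiments. Frazier et al. (2024) later found that PM-MCMC generally needs a number of simulations of order $n$ at each step and remains biased. They obtained an exact sampler by using gradients.

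This leaves two basic questions. How many simulations does the SR posterior require, whatever the algorithm? And what is gained by differentiating the simulator?

We answer both for regular models of fixed dimension. The answer depends on the distance $\rho$ between the model and the data. The table gives the optimal order of the expected number of simulations for one exact draw.

| Access to the simulator | General $\rho$ | Model fits, $\rho\asymp n^{-1/2}$ | Fixed misspecification |
|---|---|---|---|
| Black box | $n+\rho^2n^2$ | $n$ | $n^2$ |
| Reusable seeds, output may jump | $n+\rho^2n^{3/2}$ | $n$ | $n^{3/2}$ |
| Reusable seeds, Lipschitz output, with or without derivatives | $n$ | $n$ | $n$ |

The upper bounds include the cost of locating the posterior. In the last two columns, the lower bounds hold even if a total variation error of $1/4$ is allowed, so exactness costs only a constant factor there.

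The main tool is a new estimate of the posterior weight, built from the matching polynomial of the simulations' Gram matrix. It needs no regularity of the model, and its cost does not depend on the dimension of the parameter or of the data.

Section 2 describes the setting and this estimate. Section 3 gives the sampler and the lower bounds. Earlier work is discussed in Section 4, and Section 5 concludes. Proofs are in Appendix A.

### 1.1 Notation

The data space is $\mathcal X$ and the parameter space is $\Theta\subseteq\mathbb R^p$. We write $|\cdot|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of a separable Hilbert space. A *$q$-coin* is a Bernoulli variable with mean $q$. The number of simulator calls made by an algorithm is $N$. The letters $c,C$ denote positive constants that depend only on $p$ and on the regularity constant $\Lambda$ introduced below.

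## 2 Bayesian inference using kernel scores

### 2.1 Background definitions

Let $k$ be a bounded positive-definite kernel with feature map $\phi(x)=k(x,\cdot)$. After rescaling $w$, we may assume $\|\phi(x)\|\le1$. Define

$$\mu_\theta=\mathbb E_{X\sim P_\theta}\phi(X),\qquad\hat\mu=\frac1n\sum_{i=1}^n\phi(y_i),\qquad r_\theta=\mu_\theta-\hat\mu,\qquad L(\theta)=\|r_\theta\|^2 .$$

Thus $L(\theta)$ is the squared Maximum Mean Discrepancy (MMD) between the model and the data. Put $\lambda=wn$, and assume $\lambda\ge1$. Then (1) reads

$$\pi_S(\theta|\mathbf y_n)\propto\pi(\theta)\,e^{-\lambda L(\theta)}.\tag{2}$$

The energy score on a bounded space has this form, with $k(x,y)$ proportional to $|x|+|y|-|x-y|$. Throughout, the data are fixed, and all randomness comes from the simulator and the algorithm.

### 2.2 Access to the simulator

Write the simulator as $X=h_\theta(Z)$, where $Z$ is a random seed. Each evaluation of $h_\theta(Z)$ is one call, and the algorithm may choose $\theta$ adaptively. We distinguish three kinds of access, indexed by $\gamma$. Fix $\Lambda\ge1$.

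- **Black box ($\gamma=0$).** Every call uses a fresh seed.
- **Seeded, with jumps ($\gamma=1/2$).** Seeds may be reused, and $\mathbb E\|\phi(h_\theta(Z))-\phi(h_{\theta'}(Z))\|\le\Lambda|\theta-\theta'|$. This allows thresholds and discrete outputs.
- **Seeded, Lipschitz ($\gamma=1$).** Seeds may be reused, and $\|\phi(h_\theta(z))-\phi(h_{\theta'}(z))\|\le\Lambda|\theta-\theta'|$ for all $z$. With the Gaussian kernel, this covers simulators with bounded derivatives in $\theta$.

Seeds are labels: they can be reused, but not inspected or designed. These three models correspond to plain PM-MCMC, correlated PM-MCMC and SG-MCMC.

### 2.3 An unbiased estimate of the posterior weight

Let $\zeta_1,\zeta_2,\dots$ be independent copies of a random vector $\zeta$ with mean $\nu$. Draw $J\sim\text{Poisson}(m)$ and form

$$W=\sum_{\mathcal M}\ \prod_{\{i,j\}\in\mathcal M}\Big(-\frac{\langle\zeta_i,\zeta_j\rangle}{m^2}\Big),\tag{3}$$

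where $\mathcal M$ ranges over all matchings of $\{1,\dots,J\}$, including the empty one. Counting matchings shows that $\mathbb EW=e^{-\|\nu\|^2/2}$.

The sum (3) has exponentially many terms of both signs. Nevertheless, if $m$ is a large enough multiple of $\sup\|\zeta\|^2$, it is positive and bounded for *every* sample with $J\le2m$. The event $J>2m$ is rare enough to be corrected exactly, and the sum never has to be enumerated.

**Theorem 1.** *Let $\sigma\ge1$ and $m\ge32\sigma^2$. There is a procedure which, given independent copies of any $\zeta$ with $\|\zeta\|\le\sigma$, uses at most $m+1$ of them in expectation and returns $\hat W\in[0,2]$ with*

$$\mathbb E\hat W=e^{-\|\nu\|^2/2},\qquad\frac{\mathbb E\hat W^2}{(\mathbb E\hat W)^2}\le2\exp\Big\{\frac{\mathbb E\langle\nu,\zeta\rangle^2}{m}\Big\}.$$

*It accesses the copies only through their inner products. Apart from tabulating constants that depend on $m$ and $\sigma$ alone, its expected number of real arithmetic operations is polynomial in $m$.*

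Take $\zeta=\sqrt{2\lambda}\,(\phi(X)-\hat\mu)$ with $X\sim P_\theta$, so that $\sigma^2=8\lambda$. For $m\ge256\lambda$ we obtain

$$\mathbb E\hat W=e^{-\lambda L(\theta)},\qquad\frac{\mathbb E\hat W^2}{(\mathbb E\hat W)^2}\le2\exp\Big\{\frac{4\lambda^2\,(V(\theta)+L(\theta)^2)}{m}\Big\}\le2\exp\Big\{\frac{16\lambda^2L(\theta)}m\Big\},\tag{4}$$

where $V(\theta)=\operatorname{Var}_{X\sim P_\theta}\langle r_\theta,\phi(X)\rangle$.

PM-MCMC (Andrieu and Roberts, 2009) run with $\pi(\theta)\hat W$ therefore has exactly (2) as its target, for every simulator and every prior. Wherever $L(\theta)=O(1/n)$, the estimate has bounded relative variance with $O(n)$ simulations. Independent exact draws are also available for every simulator, by accepting a prior draw with probability $\hat W/2$. This last scheme can be slow, and Section 3 replaces it with an optimal one.

**Remark 1 (Boundedness is needed).** No sampler works for the energy score and all simulators on $\mathbb R$. Take a uniform prior on two parameter values, with laws $\delta_0$ and $(1-\epsilon)\delta_0+\epsilon\delta_{1/\epsilon^3}$, and let all observations be $0$. The energy scores are $0$ and $2/\epsilon$, so the posterior mass of the second value tends to $0$ as $\epsilon\to0$. When both laws are $\delta_0$, this mass is $1/2$. An algorithm that stops almost surely in the latter case meets the distant atom with probability tending to $0$, so it cannot be correct in both cases.

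## 3 Simulation cost of the scoring rule posterior

### 3.1 Exact sampling

Let $\Theta=[-1,1]^p$, and suppose the simulator can be run on $[-2,2]^p$. We make two assumptions.

**A1** On $[-2,2]^p$, the map $\theta\mapsto\mu_\theta$ is differentiable, and its derivative $D\mu$ has operator norm at most $\Lambda$ and is $\Lambda$-Lipschitz. Moreover $\|\mu_\theta-\mu_{\theta'}\|\ge|\theta-\theta'|/\Lambda$. The prior density is proportional to a known function $\tilde\pi:\Theta\to[1/\Lambda,1]$.

**A2** The function $L$ has a minimizer $\theta_\dagger$ over $\Theta$ that lies in $[-1/2,1/2]^p$. It satisfies $L(\theta_\dagger)\le\rho^2$, where $\lambda^{-1/2}\le\rho\le1/(6\Lambda^3)$.

A1 concerns the law of the output, so it can hold when $h_\theta(z)$ is discontinuous. If the data come from the model, the misfit is $O_P(n^{-1/2})$. A fraction $\epsilon$ of outliers increases it by at most $2\epsilon$.

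**Theorem 2.** *Assume A1, A2 and access of type $\gamma\in\{0,1/2,1\}$. Repeating Algorithm 1 until it accepts yields an exact draw from $\pi_S(\cdot|\mathbf y_n)$, and*

$$\mathbb EN\le C\big(\lambda+\rho^2\lambda^{2-\gamma}\big).$$

*The constant $C$ depends only on $p$ and $\Lambda$. No derivatives are evaluated.*

The algorithm is a rejection sampler centred at a pilot estimate. A pilot computed from finitely many simulations is sometimes far off, and the usual envelope then fails. We avoid this by including penalties for the pilot's own errors in the acceptance probability. The penalties make the envelope valid for every pilot. They do not depend on the proposed parameter, so they leave the target unchanged.

Set $\tau=\lambda^{-1/2}$ and $\eta=1/(16\Lambda^2)$. The pilot is a point $\hat\theta\in\Theta$ and a vector $v$ with $\|v\|\le\rho$, intended to approximate $\theta_\dagger$ and $r_{\theta_\dagger}$. Its errors are measured by

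$$d=r_{\hat\theta}-v,\qquad g_j=\langle v,\mu_{\hat\theta+\tau e_j}-\mu_{\hat\theta}\rangle/\tau\quad(j=1,\dots,p).$$

For a proposal $\theta=\hat\theta+\xi$, put $s=|\xi|$, $s'=\max\{s,1/(2\Lambda^2)\}$ and

$$\Delta=\mu_\theta-\mu_{\hat\theta},\qquad a=\frac{s}{s'}\big(\mu_{\hat\theta+s'\xi/s}-\mu_{\hat\theta}\big).$$

The vector $a$ approximates $\Delta$ by a long finite difference, so it can be estimated with noise of order $s$. Define

$$\begin{aligned}Q_1&=\tfrac12\|2d+\Delta\|^2+\tfrac12\|\Delta-a\|^2,&T_1&=\langle a,\Delta\rangle-\tfrac12\|a\|^2-6\eta s^2+\tau^2,\\Q_2&=|g+\eta\xi|^2/\eta,&T_2&=2\langle v,\Delta\rangle-2\langle g,\xi\rangle+4\eta s^2+(p+1)\tau^2.\end{aligned}\tag{5}$$

These four terms add up to $L(\theta)-\eta s^2$ plus a quantity free of $\theta$. The terms $Q_1,Q_2$ are squared norms of expectations, to which Theorem 1 applies. The terms $T_1,T_2$ are positive expectations of scalars with small range.

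> **Algorithm 1** (one trial)
>
> 1. Compute a fresh pilot $(\hat\theta,v)$ as in Lemma 5.
> 2. Draw $\xi$ with density proportional to $e^{-\eta\lambda|\xi|^2}$ and set $\theta=\hat\theta+\xi$. Reject if $\theta\notin\Theta$. Otherwise, reject with probability $1-\tilde\pi(\theta)$.
> 3. Using Theorem 1 and Lemma 2, flip independent coins with means $\frac12e^{-\lambda Q_1}$, $\frac12e^{-\lambda Q_2}$, $e^{-\lambda T_1}$ and $e^{-\lambda T_2}$. Accept $\theta$ if all four equal one.

**Remark 2 (Unknown misfit).** Exactness and the cost of a single trial do not require $L(\theta_\dagger)\le\rho^2$. Only the acceptance rate does. One may start with the input $\min\{\lambda^{(\gamma-1)/2},1/(6\Lambda^3)\}$ for $\rho$, and double it, up to the cap $1/(6\Lambda^3)$, after each block of $C$ rejections. The cost bound for a block grows by a factor of at most $4$, and once the input is large enough a block fails with probability at most $1/8$. The bound of Theorem 2 then holds without knowledge of $\rho$.

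### 3.2 Lower bounds

An *instance* is a dataset and a simulator satisfying A1, A2 and the condition for access of type $\gamma$.

**Theorem 3.** *Take the kernel $k(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^{p+1}$, the uniform prior and $n$ even. There are $\Lambda_0,C_0,c>0$, depending only on $p$, for which the following hold whenever $\Lambda\ge\Lambda_0$ and $C_0\lambda^{-1/2}\le\rho\le1/(6\Lambda^3)$.*

1. *Any algorithm that samples exactly on all instances has, on some instance,*
$$\mathbb EN\ge c\big(\lambda+\rho^2\lambda^{2-\gamma}\big).$$
2. *Any algorithm whose output is within total variation distance $1/4$ of the posterior on all instances has, on some instance,*
$$\mathbb EN\ge c\big(\lambda+(\rho^2\lambda)^{2-\gamma}\big).$$

*For $\gamma\in\{1/2,1\}$, both bounds remain true if a single call reveals the whole path $\theta\mapsto h_\theta(Z)$, and hence all its derivatives.*

Theorems 2 and 3 together give the table in Section 1. For black-box samplers there is also a bound that holds for each individual simulator.

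**Theorem 4.** *Fix any bounded kernel, any dataset and any prior without atoms. Suppose a black-box algorithm returns $T$ independent exact draws from (2), whatever the simulator. Then, for every simulator,*

$$\mathbb EN\ge4T\lambda^2\int V(\theta)\,\pi_S(d\theta|\mathbf y_n).$$

The quantity $4\lambda^2V(\theta)$ also appears in the variance bound (4). It is thus a cost that every exact draw must pay on average, and it cannot be shared among many draws.

### 3.3 Comparison between PM-MCMC and gradient-based samplers

The state of a Markov chain after a number of steps is an approximate sample. Part 2 of Theorem 3 therefore bounds the total cost of any MCMC run. This has three consequences in fixed dimension.

First, a gradient-based sampler may use two simulations per step, but it still needs order $n$ in total. When the model fits, a black-box sampler achieves the same order exactly.

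Second, under fixed misspecification, no black-box method can match gradient-based ones. The gap is a factor of order $n$, and it cannot be removed by tuning or debiasing.

Third, this gain comes entirely from reusing seeds. Derivatives add nothing to the order. For simulators with jumps, where automatic differentiation fails, reusing seeds saves exactly a factor of order $\sqrt n$.

## 4 Related approaches

The closest work is Frazier et al. (2024). They bound the bias of PM-MCMC with an estimated loss, and construct a zig-zag sampler that is exact when unbiased gradient estimates are available. Lu, Lee and Nicholls (2026) debias the exponentiated loss with a Bessel correction, using Monte Carlo or randomized quasi-Monte Carlo simulations. Designed seeds of the latter kind lie outside our access models. We know of no earlier lower bound for this posterior that covers all algorithms, and of no earlier exact gradient-free sampler with linear cost.

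Exponentials of expectations can be estimated without bias by Russian roulette (Lyne et al., 2015), which gives signed weights, or by the Poisson estimator (Beskos et al., 2006). Applied to independent pairs of simulations, the Poisson estimator needs order $n^2$ of them to have bounded relative variance, even when the model fits. The estimate (3) reduces this to order $n$ by using all pairs at once. Jacob and Thiery (2015) study when non-negative unbiased estimates exist, and Remark 1 is in the spirit of their negative results.

Our sampler is a Bernoulli factory in the sense of Keane and O'Brien (1994) and Nacu and Peres (2005), and it uses the linear factory of Huber (2016). Dughmi et al. (2021) combine such factories to sample Gibbs distributions on finite sets. The sum (3) is a monomer–dimer partition function. Its positivity for small weights goes back to Heilmann and Lieb (1972), and its Gaussian representation is also known (see Alberici et al., 2015). We use these facts for unbiased estimation.

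The benefit of reusing seeds is classical in simulation optimization (Glasserman and Yao, 1992; L'Ecuyer and Yin, 1998), and it underlies correlated PM-MCMC (Deligiannidis et al., 2018). The perturbations in Theorem 3 adapt those used for derivative-free optimization (Polyak and Tsybakov, 1990; Shamir, 2013). The change-of-measure argument is standard in sequential analysis (Kaufmann et al., 2016).

## 5 Conclusion

With a bounded kernel, the SR posterior can be sampled exactly from simulations alone. For regular models, the optimal cost is determined by the sample size, the misfit and the way in which seeds couple nearby parameter values.

Our results are theoretical, and we have not optimized the constants. Theorem 1 is free of dimension, but the constant in Theorem 2 grows at least exponentially with $p$. The optimal dependence on $p$, where derivatives may well help, remains open. So does the sharp cost of approximate sampling when $n^{-1/2}\ll\rho\ll1$.

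## A Proofs of theoretical results

### A.1 Preliminary lemmas

A random variable in $[0,1]$ yields a coin with the same mean, by comparison with an independent uniform variable. We use one published result.

**Lemma 1** (Huber, 2016)**.** *Let $K>1$ and $0<\epsilon<1$ be known. Given independent $q$-coins with $Kq\le1-\epsilon$, one can produce a $Kq$-coin using at most $9.5K/\epsilon$ of them in expectation.*

**Lemma 2.** *Let $M\ge2$. Given independent copies of $x\in[-M,M]$ with $\mathbb Ex\ge1$, one can produce an $e^{-\mathbb Ex}$-coin using at most $19M^2$ of them in expectation.*

*Proof.* The variable $(1-x/M)/2$ gives $q$-coins with $2q=1-\mathbb Ex/M\le1-1/M$. By Lemma 1, a $2q$-coin costs at most $19M$ copies. Flip a $\text{Poisson}(M)$ number of these coins. All of them equal one with probability $e^{-M(1-2q)}=e^{-\mathbb Ex}$. ∎

**Lemma 3.** *If $|\theta-\theta'|\le\delta$, there is an unbiased estimate of $\mu_\theta-\mu_{\theta'}$ with norm at most $R(\delta)$ and expected cost at most $\kappa(\delta)$ calls, where*

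$$(R(\delta),\kappa(\delta))=\begin{cases}(2,\ 2)&\gamma=0,\\(4\Lambda\delta,\ 2+40/\delta)&\gamma=1/2,\\(\Lambda\delta,\ 2)&\gamma=1.\end{cases}$$

*Proof.* Let $z=\phi(X_\theta)-\phi(X_{\theta'})$, with independent seeds if $\gamma=0$ and a common seed otherwise. This estimate suffices unless $\gamma=1/2$ and $\Lambda\delta<1/2$.

In that case, $\|z\|/2$ gives coins with mean $\mathbb E\|z\|/2$. Use Lemma 1 with $K=1/(\Lambda\delta)$ to flip a coin with mean $\mathbb E\|z\|/(2\Lambda\delta)\le1/2$. If it is zero, return $0$. Otherwise draw copies of $z$, accepting each with probability $\|z\|/2$, and return $2\Lambda\delta\,z/\|z\|$ for the first accepted copy. The output has mean $\mathbb Ez$. The expected number of copies is at most $19/(\Lambda\delta)+1/(\Lambda\delta)$. ∎

### A.2 Proof of Theorem 1

Write $(J)_l=J(J-1)\cdots(J-l+1)$, so that $\mathbb E(J)_l=m^l$. There are $(J)_{2l}/(2^ll!)$ matchings with $l$ edges. Hence

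$$|W|\le b_J:=\sum_{l\ge0}\frac{(J)_{2l}}{2^ll!}\Big(\frac\sigma m\Big)^{2l},\qquad\mathbb Eb_J=e^{\sigma^2/2}.$$

The edges of a matching involve distinct copies of $\zeta$, so summing term by term gives $\mathbb EW=e^{-\|\nu\|^2/2}$.

**The Poisson tail.** Let $\epsilon=\mathbb E[b_J;J>2m]$ and $p_0=\mathbb P(J\le2m)$. Since $b_J\ge1$, we have $p_0\ge1-\epsilon$. Since $\mathbb E[2^Jb_J]=e^{m+2\sigma^2}$,

$$\epsilon\le2^{-2m}e^{m+2\sigma^2}\le e^{-0.32m}\le e^{-10\sigma^2}.\tag{6}$$

Also $J\le2m\,2^{J-2m}$ for $J>2m$. Therefore $\mathbb E[Jb_J;J>2m]\le2me^{-0.32m}<1$.

**Positivity when $J\le2m$.** Put $\alpha_j=\zeta_j/m$. Then $\sum_j\|\alpha_j\|\le2\sigma$ and $\sum_j\|\alpha_j\|^2\le1/16$. Let $G$ be a standard Gaussian vector in the span of the $\alpha_j$. By Isserlis' formula,

$$W=\mathbb E_G\prod_{j=1}^J\big(1+\mathrm i\langle G,\alpha_j\rangle\big).\tag{7}$$

Using $|1+\mathrm it|\le e^{t^2/2}$, we get

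$$|W|\le\det\Big(I-\sum_j\alpha_j\otimes\alpha_j\Big)^{-1/2}\le(15/16)^{-1/2}.\tag{8}$$

For $\|u\|\le3\sigma$ we have $|\langle u,\alpha_j\rangle|\le1/8$. Define

$$\beta_j=\frac{\alpha_j}{1-\langle u,\alpha_j\rangle},\qquad B=\sum_j\beta_j\otimes\beta_j,$$

so that $\operatorname{tr}B\le4/49$. The map $u\mapsto\sum_j\beta_j$ sends this ball into itself and has derivative $B$, so it is a contraction. Starting from $0$, in $O(1+\log\sigma)$ iterations we find $u$ such that $u'=\sum_j\beta_j-u$ has norm at most $1/4$.

For a polynomial $F$, shifting the contour of integration gives

$$\mathbb EF(G)=e^{\|u\|^2/2}\,\mathbb E\big[F(G+\mathrm iu)e^{-\mathrm i\langle G,u\rangle}\big].$$

Apply this to (7), and let $\mathbb E'$ denote expectation under $G\sim\mathcal N(0,(I-B)^{-1})$. We obtain $W=W_0A$, where

$$W_0=e^{\|u\|^2/2}\det(I-B)^{-1/2}\prod_j(1-\langle u,\alpha_j\rangle),\qquad A=\mathbb E'\operatorname{Re}\psi(G),$$

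$$\psi(G)=e^{\mathrm i\langle G,u'\rangle}\prod_j\chi(\langle G,\beta_j\rangle),\qquad\chi(t)=(1+\mathrm it)e^{-\mathrm it-t^2/2}.$$

Here $|\chi|\le1$ and $|\chi'(t)|=t^2e^{-t^2/2}$, so $|\chi(t)-1|\le t^2/3$. Consequently $|\psi|\le1$ and

$$\mathbb E'|\psi-1|\le\mathbb E'|\langle G,u'\rangle|+\tfrac13\mathbb E'\langle G,BG\rangle\le\tfrac14\sqrt{49/45}+\tfrac13\cdot\tfrac4{45}<\tfrac13.$$

Thus $2/3\le A\le1$, and (8) gives $W_0\le1.55$. In the other direction,

$$W_0\ge\exp\Big\{-\tfrac87\sum_j|\langle u,\alpha_j\rangle|\Big\}\ge e^{-7\sigma^2}.$$

By (6), $\epsilon':=\epsilon/(p_0W_0)\le0.06$.

We can now flip an $(A-\epsilon')$-coin without further copies of $\zeta$. The variable $x=\operatorname{Re}\psi(G)-\epsilon'$ has mean at least $0.6$, and $(1-x)/3\in[0,1]$. Lemma 1 with $K=3$ gives a $(1-\mathbb E'x)$-coin from $O(1)$ Gaussian vectors, and we take its complement. All these steps take polynomially many operations on the Gram matrix.

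**The procedure.**

- With probability $1-\epsilon$, draw $J$ conditioned on $J\le2m$, and draw $\zeta_1,\dots,\zeta_J$. Return $p_0W_0/(1-\epsilon)$ times an $(A-\epsilon')$-coin.
- With probability $\epsilon$, draw $(J,l)$ with $J>2m$ and probability proportional to $\mathbb P(J)\,(J)_{2l}(\sigma/m)^{2l}/(2^ll!)$. Return $1+\prod_{i=1}^l\big(-\langle\zeta_{2i-1},\zeta_{2i}\rangle/\sigma^2\big)$.

Both outputs lie in $[0,2]$. The first branch contributes $\mathbb E[W;J\le2m]-\epsilon$ to the mean, and the second contributes $\epsilon+\mathbb E[W;J>2m]$. Hence $\mathbb E\hat W=\mathbb EW$. The expected number of copies is at most $m+\mathbb E[Jb_J;J>2m]\le m+1$.

**Second moment.** Since $W_0^2A=W^2/A$,

$$\mathbb E\hat W^2\le\frac{3}{2(1-\epsilon)}\mathbb EW^2+4\epsilon.\tag{9}$$

Suppose first that the space has finite dimension, and let $\Sigma=\mathbb E\,\zeta\otimes\zeta$. Use (7) with independent standard Gaussian vectors $G,G'$, together with the identity $\mathbb E\prod_{j\le J}F(\zeta_j)=e^{m(\mathbb EF-1)}$. This gives

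$$\mathbb EW^2=\mathbb E\exp\big\{\mathrm i\langle G+G',\nu\rangle-\langle G,\Sigma G'\rangle/m\big\}.$$

Fubini's theorem applies because the same calculation with absolute values is bounded by $\mathbb E\exp\{(\langle G,\Sigma G\rangle+\langle G',\Sigma G'\rangle)/(2m)\}<\infty$. Integrating over the independent vectors $(G\pm G')/\sqrt2$,

$$\mathbb EW^2=\det(I-\Sigma^2/m^2)^{-1/2}\,e^{-\langle\nu,(I+\Sigma/m)^{-1}\nu\rangle}\le(1-32^{-2})^{-1/2}\,e^{-\|\nu\|^2+\langle\nu,\Sigma\nu\rangle/m}.$$

The inequality extends to infinite dimension by projection and Fatou's lemma. Finally, (6) gives $\epsilon\le e^{-9}e^{-\|\nu\|^2}$. Substituting into (9) proves the theorem. ∎

### A.3 Proof of Theorem 2

We repeatedly use the following consequence of A1:

$$\|\mu_{\theta'}-\mu_\theta-D\mu_\theta(\theta'-\theta)\|\le\tfrac\Lambda2|\theta'-\theta|^2.\tag{10}$$

#### A.3.1 The pilot

**Lemma 4.** *Under A1 and A2, for all $\theta\in\Theta$,*

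$$\frac{|\theta-\theta_\dagger|^2}{2\Lambda^2}\le L(\theta)-L(\theta_\dagger)\le2\Lambda^2|\theta-\theta_\dagger|^2.$$

*Proof.* The difference equals $\|\mu_\theta-\mu_{\theta_\dagger}\|^2+2\langle r_{\theta_\dagger},\mu_\theta-\mu_{\theta_\dagger}\rangle$. Since $\theta_\dagger$ is an interior minimizer, $r_{\theta_\dagger}$ is orthogonal to the range of $D\mu_{\theta_\dagger}$. By (10), the second term is at most $\rho\Lambda|\theta-\theta_\dagger|^2\le|\theta-\theta_\dagger|^2/(6\Lambda^2)$ in absolute value. ∎

**Lemma 5.** *With at most $C(\lambda+\rho^2\lambda^{2-\gamma})$ calls, one can compute $\hat\theta\in\Theta$ and $v$ with $\|v\|\le\rho$ such that, with probability at least $1/2$,*

$$|\hat\theta-\theta_\dagger|\le\tau,\qquad\|d\|\le C\tau,\qquad|g|\le C\tau.$$

*Proof.* Let $\delta_l=\sqrt p\,2^{-l}$, and let $K$ be the first index with $\delta_K\le\tau$. Start from $\theta_0=0$. At stage $l<K$, take a net of $\{\theta\in\Theta:|\theta-\theta_l|\le\delta_l\}$ with mesh $\delta_l/(8\Lambda^2)$ and at most $C$ points. At each point of the net, estimate

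$$L(\theta)-L(\theta_l)=\langle\mu_\theta-\mu_{\theta_l},\ r_\theta+r_{\theta_l}\rangle$$

by the inner product of two independent sample means of size $N_l$. For the first factor use the plain differences $z$ from the proof of Lemma 3, which satisfy $\mathbb E\|z\|^2\le C\delta_l^{2\gamma}$. Let $\theta_{l+1}$ minimize these estimates.

Suppose $|\theta_l-\theta_\dagger|\le\delta_l$. Then $\|r_\theta+r_{\theta_l}\|\le C(\rho+\delta_l)$, so each estimate has mean squared error at most

$$C\big\{(\rho+\delta_l)^2\delta_l^{2\gamma}/N_l+\delta_l^2/N_l+\delta_l^{2\gamma}/N_l^2\big\}.$$

Choose $N_l=\lceil C'2^{K-l}(\delta_l^{-2}+\rho^2\delta_l^{2\gamma-4})\rceil$ with $C'$ large. By Chebyshev's inequality, all errors at this stage are at most $\delta_l^2/(32\Lambda^2)$, except with probability $2^{l-K}/4$.

By Lemma 4, some point of the net has $L(\theta)-L(\theta_\dagger)\le\delta_l^2/(32\Lambda^2)$. When the errors are as stated, $L(\theta_{l+1})-L(\theta_\dagger)\le3\delta_l^2/(32\Lambda^2)$, and Lemma 4 gives $|\theta_{l+1}-\theta_\dagger|\le\delta_l/2$. Hence $\hat\theta=\theta_K$ is within $\tau$ of $\theta_\dagger$ with probability at least $3/4$. The quantity $\delta_l^{-2}+\rho^2\delta_l^{2\gamma-4}$ grows by a factor of at least $4$ per stage, so $\sum_lN_l\le C(\lambda+\rho^2\lambda^{2-\gamma})$.

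Now average $\phi(X)-\hat\mu$ over $\lceil\lambda\rceil$ fresh simulations at $\hat\theta$, and let $v$ be the projection of this average onto the ball of radius $\rho$. With probability at least $3/4$, the average is within $2\tau$ of $r_{\hat\theta}$. The vector $r_{\theta_\dagger}$ lies in the ball, so on the two good events $\|v-r_{\theta_\dagger}\|\le(2+\Lambda)\tau$ and $\|d\|\le C\tau$. Finally, by A1 and (10), $g_j$ differs by at most $C\tau$ from $\langle r_{\theta_\dagger},D\mu_{\theta_\dagger}e_j\rangle=0$. ∎

#### A.3.2 Exactness

Fix any $\hat\theta,\theta\in\Theta$ and any $v$ with $\|v\|\le\rho$. We first show that $\lambda T_1\ge1$ and $\lambda T_2\ge1$, so that Lemma 2 applies.

If $s=s'$, then $a=\Delta$. Otherwise (10) gives $\|\Delta-a\|\le\Lambda ss'=s/(2\Lambda)$. In both cases,

$$\langle a,\Delta\rangle-\tfrac12\|a\|^2=\tfrac12\big(\|\Delta\|^2-\|\Delta-a\|^2\big)\ge\frac{3s^2}{8\Lambda^2}=6\eta s^2.$$

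Hence $T_1\ge\tau^2$. Again by (10),

$$|2\langle v,\Delta\rangle-2\langle g,\xi\rangle|\le\rho\Lambda(s^2+\sqrt p\,\tau s)\le\rho\Lambda\big(\tfrac32s^2+\tfrac p2\tau^2\big)\le4\eta s^2+p\tau^2.$$

Hence $T_2\ge\tau^2$.

Expanding (5),

$$\begin{aligned}Q_1+T_1&=\|d+\Delta\|^2+\|d\|^2-6\eta s^2+\tau^2,\\Q_2+T_2&=2\langle v,\Delta\rangle+|g|^2/\eta+5\eta s^2+(p+1)\tau^2.\end{aligned}$$

Since $r_\theta=v+d+\Delta$, it follows that

$$Q_1+Q_2+T_1+T_2+\eta s^2=L(\theta)+H,$$

where

$$H=\|d\|^2+|g|^2/\eta-\|v\|^2-2\langle v,d\rangle+(p+2)\tau^2$$

does not depend on $\theta$. Given the pilot, the density of proposing and accepting $\theta$ is therefore a constant multiple of $e^{-\lambda H}\tilde\pi(\theta)e^{-\lambda L(\theta)}$ on $\Theta$. Averaging over the pilot changes only the constant. An accepted value thus has law (2).

#### A.3.3 Cost

Let $\omega=\max\{1,s/\tau\}$. The functions in Lemma 3 satisfy

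$$R(\tau)^2\kappa(\tau)\le C\tau^{2\gamma},\qquad\kappa(\omega\tau)\le\kappa(\tau)\le C\sqrt\lambda,\qquad R(\omega\tau)\le\omega R(\tau).$$

Let $\hat\Delta$ and $\hat a$ be the estimates of $\Delta$ and $a$ obtained by replacing each $\mu$ with the feature of a fresh simulation. Then $\|\hat\Delta\|\le2$ and $\|\hat a\|\le\min\{2,Cs\}$. Let $\hat g$ be the estimate of $g$ given by Lemma 3 with $\delta=\tau$, so that $|\hat g|\le C\rho R(\tau)/\tau$. We bound the expected cost of each coin for an arbitrary pilot.

*The coin for $Q_1$.* Apply Theorem 1, with $m=32\sigma^2$, to

$$\zeta=\sqrt\lambda\,\big(\phi(X_\theta)+\phi(X_{\hat\theta})-2\hat\mu-2v,\ \ \hat\Delta-\hat a\big).$$

Here $\|\mathbb E\zeta\|^2/2=\lambda Q_1$ and we may take $\sigma^2=C\lambda$. The variable $\hat W/2$ gives the coin, at cost $C\lambda$.

*The coin for $Q_2$.* Apply Theorem 1 to $\zeta=\sqrt{2\lambda/\eta}\,(\hat g+\eta\xi)$, with $\sigma^2=C(\omega^2+\lambda^2\rho^2R(\tau)^2)$. Each copy costs at most $p\kappa(\tau)$ calls in expectation. The total is at most $C(\omega^2\sqrt\lambda+\rho^2\lambda^{2-\gamma})$.

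*The coin for $T_1$.* Estimate $\langle a,\Delta\rangle-\frac12\|a\|^2$ by $\langle\hat a,\hat\Delta\rangle-\frac12\langle\hat a,\hat a'\rangle$, with $\hat a,\hat a',\hat\Delta$ independent. Since $s\le2\sqrt p$, this gives an unbiased estimate of $\lambda T_1$ bounded by $C\omega\sqrt\lambda$. By Lemma 2 the cost is at most $C\omega^2\lambda$.

*The coin for $T_2$.* Use $\hat g$, and estimate $\Delta$ by Lemma 3 with $\delta=\omega\tau$. This gives an unbiased estimate of $\lambda T_2$ bounded by $C\omega^2(1+\lambda\rho R(\tau))$, with expected cost $C\kappa(\tau)$ per copy. By Lemma 2 the total is at most $C\omega^4(\sqrt\lambda+\rho^2\lambda^{2-\gamma})$.

Under the proposal, $\mathbb E\omega^4\le C$. Together with Lemma 5, a trial therefore has expected cost at most $C(\lambda+\rho^2\lambda^{2-\gamma})$.

With probability at least $c$, the conclusions of Lemma 5 hold and $s\le\tau$. In that case $\theta\in\Theta$, and each term in (5) is at most $C\tau^2$. Hence a trial accepts with probability at least $c$. Trials are independent, so Wald's identity completes the proof. ∎

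### A.4 Proofs of Theorems 3 and 4

**Lemma 6.** *Let an algorithm stop almost surely under two simulators, labelled $0$ and $t$. For black-box access, suppose $\mathrm{KL}(P^0_\theta\|P^t_\theta)\le I$ for all $\theta$. For seeded access, suppose the divergence between the laws of the path $\theta\mapsto h_\theta(Z)$ is at most $I$. Then the divergence between the two laws of the output is at most $I\,\mathbb E_0N$.*

*Proof.* In the seeded case, reveal the whole path whenever a new seed is used. Interrupt the algorithm after $K$ calls. By the chain rule, the divergence between the transcripts is at most $I\,\mathbb E_0\min(N,K)$. Apply the data-processing inequality, let $K\to\infty$, and use the lower semicontinuity of KL. ∎

Write $L_t$ and $\Pi_t$ for the loss and the posterior under simulator $t$. If $\lambda(L_t-L_0)=tF+O(t^2)$ uniformly in $\theta$, with $F$ bounded, then expanding the normalizing constant gives

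$$\mathrm{KL}(\Pi_0\|\Pi_t)=\tfrac12t^2\operatorname{Var}_{\Pi_0}F+O(t^3).\tag{11}$$

#### A.4.1 Proof of Theorem 3

The instances below satisfy A1 and the relevant access condition with a constant $\Lambda_0$ that depends only on $p$. All constants in this proof refer to $\Lambda_0$. Each instance has $L_t(0)\le\rho^2$. Any minimizer then satisfies $|\theta_\dagger|\le2\Lambda_0\rho\le1/3$, so A2 holds.

We first record a testing argument. By Lemma 4, each posterior gives mass at least $0.9$ to a ball of radius $C\tau$ about its minimizer. Also $\nabla L_t$ is $C$-Lipschitz. Hence there is $C_1$ with the following property: if $L_0$ is minimized at $0$ and $|\nabla L_t(0)|\ge C_1\tau$, then the two balls are disjoint. The output of a sampler with error at most $1/4$ then falls in the first ball with probability at least $0.65$ under simulator $0$, and at most $0.35$ under simulator $t$. Pinsker's inequality and Lemma 6 give

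$$\mathbb E_0N\ge0.18/I.\tag{12}$$

The kernel factorizes over $\mathbb R^p\times\mathbb R$, so $\phi(x,b)=\phi_1(x)\otimes\phi_2(b)$. The map $\phi_1$ is smooth and bi-Lipschitz on bounded sets.

**The term $\lambda$.** Let $h_\theta(Z)=(\theta+Ze_1,\,Z)$, where $Z=\pm1$ and $\mathbb P(Z=1)=1/2+t$, with $0\le t\le1/4$. Place half of the data at each of the points $x_\pm=\pm(e_1,1)$.

This simulator is Lipschitz, so it is admissible for all three kinds of access. The lower bound in A1 holds because $\phi_2(1)$ and $\phi_2(-1)$ are linearly independent. We have $r_0=t(\phi(x_+)-\phi(x_-))$, and differentiating the kernel gives

$$L_0(0)=0,\qquad L_t(0)\le2t^2,\qquad\partial_1L_t(0)=4e^{-4}t.$$

Take $t=e^4C_1\tau/4$. If $C_0$ is large, then $t\le1/4$ and $2t^2\le\rho^2$. A path reveals only $Z$, so $I\le Ct^2$. By (12), $\mathbb E_0N\ge c\lambda$.

This proves both statements for $\gamma=1$, since $\rho\le1$.

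**The misspecification term.** Now let $\gamma\in\{0,1/2\}$. Fix a smooth odd function $f$, supported in $[-2,2]$, with $f(x)=x$ on $[-1,1]$. For $0\le t\le b\le1/2$, with $t$ smaller than an absolute constant, define

$$q_t(x)=\tfrac12+\rho+tb\,f(x/b),\qquad\ell(x)=(x+2)/16.$$

With $Z$ uniform on $[0,1]$, let

$$h_\theta(Z)=\Big(\theta,\ \mathbf 1\big\{\ell(\theta_1)<Z\le\ell(\theta_1)+q_t(\theta_1)\big\}\Big).$$

Place half of the data at $(0,0)$ and half at $(0,1)$.

The vectors $\bar\phi=(\phi_2(0)+\phi_2(1))/2$ and $\check\phi=\phi_2(1)-\phi_2(0)$ are orthogonal, and $\|\check\phi\|<1$. In terms of them,

$$\mu_\theta=\phi_1(\theta)\otimes\big\{\bar\phi+(q_t(\theta_1)-\tfrac12)\check\phi\big\},\qquad\hat\mu=\phi_1(0)\otimes\bar\phi.$$

Therefore

$$L_t(\theta)=2\|\bar\phi\|^2\big(1-e^{-|\theta|^2/2}\big)+\|\check\phi\|^2\big(\rho+tb\,f(\theta_1/b)\big)^2.\tag{13}$$

Since $t\le b$, the first two derivatives of $q_t$ are bounded by an absolute constant. Hence A1 and the condition for $\gamma=1/2$ hold uniformly. Moreover $L_t(0)\le\rho^2$, and $L_0$ is minimized at $0$.

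We claim that Lemma 6 applies with

$$I\le Ct^2b^{2-2\gamma}.\tag{14}$$

For $\gamma=0$, a call reveals a Bernoulli variable whose mean lies in $[1/4,3/4]$ and changes by at most $Ctb$. This gives (14).

For $\gamma=1/2$, the upper endpoint $U_t=\ell+q_t$ has slope at least $1/32$, and its values at $\pm2$ do not depend on $t$. When $Z\notin[U_t(-2),U_t(2)]$, the path does not depend on $t$. Otherwise, the path is determined by the crossing point $U_t^{-1}(Z)$, which has sub-probability density $U_t'$. Bounding KL by the $\chi^2$ divergence,

$$I\le\int\frac{(U_0'-U_t')^2}{U_t'}\le32\,t^2b\int(f')^2,$$

which is (14).

For statement 2, take $t=b=C_1\tau/(2\|\check\phi\|^2\rho)$. This is small enough if $C_0$ is large. By (13), $\partial_1L_t(0)=C_1\tau$. Then (12) and (14) give

$$\mathbb E_0N\ge c\,t^{2\gamma-4}\ge c(\rho^2\lambda)^{2-\gamma}.$$

For statement 1, take $b=\tau$ and let $t\to0$. By (13), equation (11) holds with

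$$F=2\|\check\phi\|^2\rho\sqrt\lambda\,f(\theta_1/\tau).$$

The posterior $\Pi_0$ is symmetric, and by Lemma 4 it gives mass at least $c$ to $\{\tau/2\le|\theta_1|\le\tau\}$. Hence $\operatorname{Var}_{\Pi_0}F\ge c\rho^2\lambda$. The output of an exact sampler has law $\Pi_t$, so Lemma 6, (11) and (14) yield

$$\mathbb E_0N\ge c\rho^2\lambda\,\tau^{2\gamma-2}=c\rho^2\lambda^{2-\gamma}.$$

In each statement, the larger of the two lower bounds is at least half of their sum. ∎

#### A.4.2 Proof of Theorem 4

Fix $\iota>0$, and put $\varsigma(\theta)=\max\{V(\theta)^{1/2},\iota\}$. The posterior $\Pi_0$ has no atoms, so there are measurable signs $\varepsilon(\theta)\in\{-1,1\}$ for which $\varepsilon V/\varsigma$ has mean zero under $\Pi_0$. Define

$$u_\theta(x)=\varepsilon(\theta)\,\frac{\langle r_\theta,\phi(x)-\mu_\theta\rangle}{\varsigma(\theta)},\qquad dP_\theta^t=(1+tu_\theta)\,dP_\theta.$$

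We have $|u_\theta|\le4/\iota$, $\mathbb E_{P_\theta}u_\theta=0$ and $\mathbb E_{P_\theta}u_\theta^2\le1$. For small $t$, the $P^t_\theta$ are therefore probability measures, and uniformly in $\theta$,

$$\mathrm{KL}(P_\theta\|P^t_\theta)\le t^2/2+O(t^3),\qquad L_t-L_0=2t\,\varepsilon V/\varsigma+O(t^2).$$

The output has law $\Pi_t^{\otimes T}$. Apply Lemma 6 and (11), and let $t\to0$, to obtain

$$\mathbb E_0N\ge4T\lambda^2\int\frac{V^2}{\varsigma^2}\,d\Pi_0.$$

Letting $\iota\to0$ gives the result by monotone convergence. ∎
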